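# Drift-Free Attitude Tracking of a Nonspherical Rigid Body from a Known Initial Attitude and a Gyro with Bounded Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies attitude tracking on $SO(3)$ when the only sensor is a gyro whose error is an arbitrary signal bounded by $\varepsilon$. The initial attitude is known, and the commanded torque is delivered up to a bounded disturbance. Bounds on the gyro error, disturbance, initial rate and reference motion are known. Integrating such a gyro can produce an error $\varepsilon t$. It is shown that feedback can remove this drift. Firstly, if the control effort may grow with time, any accuracy $\delta>0$ can be held forever along any such reference if and only if the inertia is not spherical. The inertia need only be known to lie in a compact set of nonspherical matrices. Secondly, for a known generic inertia and an unknown constant disturbance, bounded effort suffices. For small $\delta$, the least peak rate is then of order $\varepsilon/\delta^2$ and the least peak torque is of order $\varepsilon^2/\delta^5$. Thirdly, for the same bodies, the longest holding time under a time-varying disturbance is found up to constant factors, for all rate limits above a constant multiple of $\varepsilon/\delta^2$. The method is a small coning motion that makes the variational equation of Euler's equations hyperbolic.

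## I. Introduction

Satellites, aerial vehicles and pointing platforms obtain their attitude by integrating gyro readings. Low-cost gyros suffer from bias, bias drift and colored noise. With an error of size $\varepsilon$, integration guarantees accuracy $\delta$ only for a time of order $\delta/\varepsilon$ [2]. The gyro is therefore paired with sensors that observe known inertial directions.

Filters of this type include the complementary filter [3] and globally convergent observers [4], [5]. Tracking with vector measurements, a biased gyro and unknown inertia is treated in [6]. The observer in [7] also uses the rigid-body dynamics, and [8] replaces vector measurements by scalar ones. The starting point of this work is the neural filter-based controller of Hashim and Vamvoudakis [1]. It aims at a small ultimate tracking error under gyro bias, gyro noise and an unknown constant torque. It uses the inertia matrix and at least two noncollinear vector measurements, and it leaves colored noise for future work.

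All these designs rely on a continuing supply of attitude information. Without it, rotating the sensor attenuates slowly varying errors [9], but not errors that are correlated with the rotation. This leaves open whether an external reference is needed at all once the initial attitude is known.

The answer given here rests on Euler's equations. Suppose that two motions receive the same torque and explain the same gyro record. Their angular velocities then differ by at most $2\varepsilon$ at all times. If the equation for this difference is hyperbolic and unforced, a bounded difference is exponentially small away from the ends of the record. Its integral, which bounds the attitude difference, does not grow with time. Two obstacles remain. Hyperbolicity must be created while the body stays within $\delta$ of the reference. Moreover, an unknown constant torque forces the equation and restores a linear drift. A coning motion overcomes the first obstacle. Switching the dimension of the unstable subspace on a geometric schedule overcomes the second.

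Several ingredients are classical. They are the exponential closeness of neighboring hyperbolic orbits [10], the solvability conditions created by a change of dichotomy [11], coning [12], Lie-bracket averaging [13], and set-membership estimation [14]. Delchamps [15] used feedback to extract precise information from a quantized output. Lemma 2(b) below uses the idea of the spin echo [16], and Lie-algebraic control of rigid-body ensembles appears in [17].

The contributions, all under Assumption 1 below, are as follows:

1. For a known generic inertia and an unknown constant disturbance, a filter-based controller with bounded rate and torque holds any accuracy $\delta$ for all time (Theorems 1 and 2).
2. For an unknown inertia in a known compact set and a bounded time-varying disturbance, every accuracy can be held for all time along every reference if and only if the set contains no spherical inertia. Here the effort is allowed to grow (Theorem 3).
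3. Converse bounds are proved for every deterministic causal controller. For a known generic inertia and small $\delta$, they match the rate, torque and holding time of Theorem 2 up to constant factors (Theorem 4 and Corollary 1).

No earlier result known to the author gives a time-uniform attitude bound under arbitrary bounded gyro errors without attitude measurements. The results concern what is possible in the rigid-body model. The probing is fast, unbounded white noise is not covered, and the constants are not evaluated.

Section II gives notation and Section III formulates the problem. Section IV presents the filter and Section V the controllers. Section VI proves the converse bounds. Section VII summarizes the implementation and Section VIII concludes.

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or the induced norm, and $|\cdot|$ the maximum norm or its induced norm. The standard bases of vectors and matrices are $e_i$ and $E_{ij}$. Also, $[u]_\times v=u\times v$ and $[U,V]=UV-VU$.

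The rotation angle of $R_1R_2^\top$ is written $\angle(R_1,R_2)$. It is a bi-invariant distance on $SO(3)$. The error measure of [1] is $\frac14\mathrm{Tr}\{\mathbf I_3-R_1R_2^\top\}=\sin^2(\angle(R_1,R_2)/2)$.

If $\dot R_i=R_i[\omega_i]_\times$, then $Y=R_2R_1^\top$ satisfies

$$\dot Y=Y[R_1(\omega_2-\omega_1)]_\times,\qquad \angle(Y(t_1),Y(t_0))\le\int_{t_0}^{t_1}\|\omega_2-\omega_1\|\,dt. \tag{1}$$

For bounded $\theta$, the body rate of $\exp([\theta]_\times)$ is

$$\omega=\dot\theta-\tfrac12\theta\times\dot\theta+O(\|\theta\|^2\|\dot\theta\|). \tag{2}$$

In particular, a body rate with $\int\|\omega\|dt\le\zeta\le1$ produces a rotation of angle at most $\|\int\omega\,dt\|+O(\zeta^2)$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the inertia, or on the compact set of inertias under consideration.

## III. Problem Formulation

### A. Attitude Dynamics and Measurements

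The body, the gyro and the reference obey

$$\dot R=R[\Omega]_\times,\qquad J\dot\Omega=[J\Omega]_\times\Omega+\mathcal T+d,\qquad \Omega_m=\Omega+n,\qquad \dot R_d=R_d[\Omega_d]_\times, \tag{3}$$

where $J=J^\top>0$ is the inertia, $\mathcal T$ is the control torque, and $\Omega_m$ is the only measurement.

**Assumption 1.** Constants $0<\varepsilon\le\gamma$ and $0\le\mu\le\gamma^2$ are known such that:

- $n$ is measurable and $\|n(t)\|\le\varepsilon$ for every $t$;
- $d=d_0+d_1(t)$, where $d_0$ is constant, $\|d_0\|\le\gamma^2$, and $d_1$ is measurable with $\|d_1(t)\|\le\mu$;
- $R(0)=R_d(0)$ and $\|\Omega(0)\|\le\gamma$;
- $\Omega_d$ is $C^1$, $\|\Omega_d\|\le\gamma$ and $\|\dot\Omega_d\|\le\gamma^2$.

None of these bounds has to be small, and $n$ may be chosen with full knowledge of the controller. Any other known initial attitude is handled by beginning the reference with a slew. Replacing $R$ by $GR$ with constant $G\in SO(3)$ leaves the data unchanged. An initial alignment error therefore simply adds to the upper bounds on the error below.

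**Definition 1.** A *controller* is a deterministic causal map from $\Omega_m$ to a locally bounded measurable torque. It may use the reference. It *holds accuracy $\delta$ up to time $H\le\infty$* if, for all $n,d,\Omega(0)$ allowed by Assumption 1, a closed-loop motion exists up to time $H$, and every closed-loop motion satisfies $\angle(R(t),R_d(t))\le\delta$ for all $t\le H$ in its interval of definition.

**Definition 2.** The inertia is *spherical* if it is a multiple of $\mathbf I_3$. It is *generic* if its principal moments $J_1,J_2,J_3$ are distinct and none is the sum of the other two.

The last condition only excludes perfectly flat bodies. The inertia simulated in [1] is generic.

### B. Two Motions with the Same Torque

Let $f(\Omega)=J^{-1}[J\Omega]_\times\Omega$ and $A(\Omega)=Df(\Omega)$, so that $A$ is linear in $\Omega$. In principal axes,

$$A(\Omega)=\begin{bmatrix}0&a_1\Omega_3&a_1\Omega_2\\ a_2\Omega_3&0&a_2\Omega_1\\ a_3\Omega_2&a_3\Omega_1&0\end{bmatrix},\qquad a_1=\frac{J_2-J_3}{J_1},\quad a_2=\frac{J_3-J_1}{J_2},\quad a_3=\frac{J_1-J_2}{J_3}.$$

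Let $(\check R,\check\Omega)$ be a second motion with the same torque and with disturbance $\check d$. Since $f$ is quadratic, $x=\check\Omega-\Omega$ satisfies exactly

$$\dot x=A(\bar\Omega)x+q,\qquad \bar\Omega=\tfrac12(\Omega+\check\Omega),\qquad q=J^{-1}(\check d-d). \tag{4}$$

## IV. Drift-Free Attitude Filter

### A. Probing Motion

A *profile* is a pair of smooth maps $u,v:[0,1]\to\mathbb R^3$ that vanish near the endpoints. Fix an amplitude $\alpha\in(0,1]$ and a step frequency $\lambda>0$. Put $t_k=k/\lambda$. On the step $I_k=[t_k,t_{k+1}]$, let $s=\lambda(t-t_k)$ and define

$$\theta=\alpha\big(u(s)\cos(s/\alpha^2)+v(s)\sin(s/\alpha^2)\big),\qquad R_p=\exp([\theta]_\times). \tag{5}$$

The body rate of $R_p$ is denoted by $\Omega_p$. The profile may change from step to step. Associate with it the fundamental matrix

$$\Phi'=B(s)\Phi,\qquad \Phi(0)=\mathbf I_3,\qquad B=-\tfrac12\big([A(u),A(v)]+A(u\times v)\big),$$

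where the prime denotes $d/ds$. Constants $C_*$ may also depend on the profiles, but never on $\alpha$ or $\lambda$. They are uniform for $J$ in a compact set.

**Lemma 1.** *Let $x$ solve (4) on a step, and put $\sigma=\alpha+\int_{I_k}\|\bar\Omega-\Omega_p\|dt$. If $\sigma\le1/C_*$, then for $s\in[0,1]$,*

$$\Big\|x(s)-\Phi(s)x(0)-\frac1\lambda\int_0^s\Phi(s)\Phi(r)^{-1}q(r)\,dr\Big\|\le C_*\sigma\Big(\|x(0)\|+\frac{\sup\|q\|}{\lambda}\Big).$$

*Proof.* Write $\tau=s/\alpha^2$, $U=A(u)$ and $V=A(v)$. One has $\theta'=\alpha^{-1}(v\cos\tau-u\sin\tau)+O(\alpha)$. Hence (2) gives $\Omega_p/\lambda=\theta'-\frac12u\times v+O(\alpha)$. Also,

$$A(\theta)A(\theta')=\tfrac12[U,V]+\partial_\tau Z+O(\alpha^2),\qquad Z=\tfrac14(UV+VU)\sin2\tau-\tfrac14(V^2-U^2)\cos2\tau.$$

The matrix $Q=\mathbf I_3-A(\theta)+\alpha^2Z$ therefore satisfies

$$Q=\mathbf I_3+O(\alpha),\qquad Q'+QA(\Omega_p/\lambda)=B+O(\alpha).$$

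For small $\alpha$, the variable $y=Qx$ obeys $y'=(B+\Xi)y+Qq/\lambda$ with $\int_0^1\|\Xi\|ds\le C_*\sigma$. Variation of constants and Gronwall's inequality complete the proof. ∎

**Lemma 2.**

*(a) If $J$ is generic, every matrix in $SL(3,\mathbb R)$ equals $\Phi(1)$ for some profile.*

*(b) If $J$ is not spherical, then for each $\kappa>0$ some profile satisfies*

$$\Big\|\int_0^1\Phi(s)x\,ds\Big\|\le\kappa\max_s\|\Phi(s)x\|\qquad\text{for all }x\in\mathbb R^3. \tag{6}$$

*Proof.* Replacing $(u,v)(s)$ by $h^{-1/2}(u,v)((s-s_0)/h)$ runs the same path of matrices in the interval $[s_0,s_0+h]$. Where the profile vanishes, $\Phi$ is constant. Thus the attainable matrices $\Phi(1)$ are closed under products.

Work in principal axes. Taking $(u,v)=(\varphi e_1,\pm\varphi e_2)$ with a scalar bump function $\varphi$, and its cyclic shifts, attains $\exp(tB_i)$ for every real $t$, where

$$\begin{aligned}B_1&=a_2(1-a_1)E_{23}+a_3(1+a_1)E_{32},\\ B_2&=a_3(1-a_2)E_{31}+a_1(1+a_2)E_{13},\\ B_3&=a_1(1-a_3)E_{12}+a_2(1+a_3)E_{21}.\end{aligned}$$

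(a) Both $[B_3,B_1]$ and $B_2$ lie in the span of $E_{13},E_{31}$. The determinant of their coefficients is

$$a_1a_2a_3\Big(\prod_i(1-a_i)+\prod_i(1+a_i)\Big)=2a_1a_2a_3\prod_i\frac{\mathrm{Tr}\{J\}-2J_i}{J_i}\ne0.$$

The Lie algebra generated by the $B_i$ therefore contains $E_{13}$ and $E_{31}$. By cyclic symmetry it contains every $E_{ij}$ with $i\neq j$, so it is $\mathfrak{sl}(3,\mathbb R)$. If elements $B_i$ generate the Lie algebra of a connected Lie group, every group element is a finite product of factors $\exp(tB_i)$ [18]. This proves (a).

(b) The shears $\mathbf I_3+LE_{13}$ and the matrix $F=\mathrm{diag}(-1,-1,1)$ are attainable. For generic $J$ this follows from (a). Otherwise, after a cyclic relabeling, either $J_1=J_2\ne J_3$ or $J_3=J_1+J_2$. In the first case $a_3=0$, $a_2=-a_1\ne0$ and $1+a_2=J_3/J_2$. In the second case $a_1=-1$, $a_2=1$ and $|a_3|<1$. In both cases $B_2$ is a nonzero multiple of $E_{13}$. In both cases the two coefficients of $B_3$ have opposite signs, so $\exp(tB_3)=F$ for some $t$.

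Apply a shear with $L>0$ and undo it during $[0,h]$. Apply $F$ during $[\frac12,\frac12+h]$, and rest otherwise. For fixed $L$, this gives $\int_0^1\Phi\,ds=E_{33}+O(h)$. The number $M=\max_s\|\Phi(s)x\|$ satisfies $\|x\|\le M$ and $L|x_3|\le2M$. The left side of (6) is thus at most $(2/L+O(h))M$. Take $L$ large and then $h$ small. ∎

### B. Probing Schedule

Let $J$ be generic. Let $S_i$ be the cyclic permutation matrix with $(S_ip)_2=p_i$, and put

$$D_-=\mathrm{diag}(16,\tfrac12,\tfrac18),\qquad D_+=\mathrm{diag}(8,2,\tfrac1{16}).$$

All these matrices have determinant one. Using Lemma 2(a), apply $S_i^{-1}D_\pm$ during $[0,h]$ and $S_i$ during $[1-h,1]$. A small $h$ gives six profiles, labeled $(\pm,i)$ and depending only on $J$, with

$$\Phi(1)=D_\pm,\qquad \Big|\int_0^1\Phi(1)\Phi(r)^{-1}dr-S_i\Big|\le0.005. \tag{7}$$

The schedule has a parameter $\eta\in[0,1]$. Put $\ell_j=2^j$ and $\rho=0.51$. *Cycle* $j\ge1$ consists of $\ell_j$ steps of type $(-,i)$ followed by $2\ell_j$ steps of type $(+,i)$, where $i\equiv j \pmod 3$. It starts at step $k_j=3(2^j-2)$.

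Let $j_*$ be the least $j\ge4$ with $\rho^{\ell_{j-2}}\le\eta$, and let $j_*=\infty$ if $\eta=0$. After cycle $j_*$, all steps have type $(+,1)$. Write $D_k$ and $i(k)$ for the matrix and index used at step $k$.

The next lemma is the central estimate. It says that bounded solutions are summable when $\eta=0$, even with an unknown constant forcing $p$.

**Lemma 3.** *Let $p,x_0,\dots,x_N\in\mathbb R^3$ satisfy $|x_k|\le1$ for $k\le N$, and*

$$|x_{k+1}-D_kx_k-S_{i(k)}p|\le0.01(|x_k|+|p|)+\eta\qquad\text{for }k<N. \tag{8}$$

*Then $\sum_{k<N}(|x_k|+|p|)\le C(1+\eta N)$, where $C$ is absolute.*

*Proof.* Assume $N\ge1$, and let $m\le j_*$ be the number of cycles completed by step $N$. The first step gives $|p|\le C$. If $m\le3$, then $N<k_5$ and the claim follows. Assume $m\ge4$.

*Step 1: reduction to the middle coordinate.* Write $x_k=(x_k^1,z_k,x_k^3)$, $b=|p|+\eta$ and $r_k=x_{k+1}-D_kx_k$. Then $|r_k|\le0.01|x_k|+1.01b$.

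Suppose that $|x_k^1|=|x_k|\ge4b$ and $k<N$. Then $|r_k|\le|x_k|/2$. Hence $|x^1_{k+1}|\ge7|x_k|$, while the other two coordinates of $x_{k+1}$ have modulus at most $3|x_k|$. The supposition propagates forward to $N$, so $|x_k|\le4^{k-N}$.

Suppose instead that $|x_{k+1}^3|=|x_{k+1}|\ge4b$. From $|x_k|\le16(|x_{k+1}|+|r_k|)$ one obtains $|r_k|\le|x_{k+1}|/2$. Hence $|x_k^3|\ge4|x_{k+1}|$, while the other two coordinates of $x_k$ have modulus at most $3|x_{k+1}|$. This supposition propagates backward to $0$, so $|x_{k+1}|\le4^{-k-1}$.

In all cases,

$$|x_k|\le|z_k|+4b+w_k,\qquad w_k=4^{-k}+4^{k-N}. \tag{9}$$

Insert (9) in the second row of (8), and absorb the term $0.01|z_k|$ in the multiplier. This gives

$$z_{k+1}=\phi_kz_k+g_k,\qquad |g_k-p_{i(k)}|\le\tfrac14|p|+2\eta+w_k, \tag{10}$$

where $\phi_k\in[0.49,0.51]$ on minus steps and $\phi_k\in[1.99,2.01]$ on plus steps.

*Step 2: the constant forcing is small.* Choose $j\in\{m-2,m-1,m\}$ whose index $i$ has $|p_i|=|p|$. Changing all signs if necessary, let $p_i=|p|$. On the first $2\ell_j$ steps of cycle $j$, one has $w_k\le2\cdot4^{-\ell_j}$. Thus either $|p|\le8(\eta+4^{-\ell_j})$, or $g_k\ge|p|/2$ on all these steps.

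In the latter case, solve (10) forward through the $\ell_j$ minus steps and backward through the next $\ell_j$ plus steps. Since $|z_k|\le1$,

$$-\rho^{\ell_j}+\tfrac12|p|\le z_{k_j+\ell_j}\le1.99^{-\ell_j}\le\rho^{\ell_j}.$$

In either case,

$$|p|\le8(\eta+\rho^{\ell_{m-2}}). \tag{11}$$

If $m=j_*$, this gives $|p|\le16\eta$. If $m<j_*$, then $N<k_{m+2}\le48\ell_{m-2}$, so $N\rho^{\ell_{m-2}}\le C$. Therefore

$$Nb+\sum_{k<N}|g_k|\le C(1+\eta N). \tag{12}$$

*Step 3: the values at old switching times are summable.* Let $2\le j\le m-4$. Since $4\le m-1<j_*$, one has $\eta<\rho^{\ell_{m-3}}\le\rho^{2\ell_j}$. Throughout cycle $j$, one also has $w_k\le2\cdot4^{-\ell_j}\le2\rho^{2\ell_j}$. By (10) and (11), $|g_k|\le C\rho^{2\ell_j}$ on that cycle. Solving (10) backward through the whole cycle yields

$$|z_{k_j}|\le(0.49\cdot1.99^2)^{-\ell_j}+C\ell_j(\rho^2/0.49)^{\ell_j}\le C\ell_j\,0.54^{\ell_j}.$$

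At most six indices $j\le m+1$ lie outside this range. Hence $\sum_{j\le m+1}|z_{k_j}|\le C$.

*Step 4: summation.* Split the first $N$ steps into maximal runs of one sign. Solve (10) forward on minus runs and backward on plus runs. Each recursion contracts by a factor at most $\rho$, and each starts at some $k_j$ or at $N$. Thus

$$\sum_{k<N}|z_k|\le C\Big(1+\sum_{j\le m+1}|z_{k_j}|+\sum_{k<N}|g_k|\Big).$$

Combining this with (9), (12) and Step 3 completes the proof. ∎

### C. Filter Design

At time $t_N$, the filter selects any motion $(\check R,\check\Omega)$ on $[0,t_N]$ such that:

- it solves (3) with the torque already applied;
- its initial state and disturbance are allowed by Assumption 1;
- $\|\check\Omega-\Omega_m\|\le\varepsilon$ on $[0,t_N]$.

The true motion is one such choice. The estimate is

$$\hat R_N=\check R(t_N). \tag{13}$$

**Theorem 1.** *Let $J$ be generic and known, and let Assumption 1 hold. There are $\sigma_0,C_1,C>0$, depending only on $J$, with the following property. Use the schedule with $\eta=\min\{1,C_1\mu/(\varepsilon\lambda)\}$. If the true motion satisfies*

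$$\alpha+\frac\varepsilon\lambda+\int_{I_k}\|\Omega-\Omega_p\|dt\le\sigma_0\qquad\text{for all }k<N, \tag{14}$$

*then*

$$\angle(R(t_N),\hat R_N)\le\min\Big\{2\varepsilon t_N,\ C\,\frac{\varepsilon+\mu t_N}{\lambda}\Big\}.$$

*Proof.* The difference $x=\check\Omega-\Omega$ satisfies (4) and $\|x\|\le2\varepsilon$. By (1), the estimation error is at most $\int_0^{t_N}\|x\|dt\le2\varepsilon t_N$. This also proves the second bound when $C_1\mu>\varepsilon\lambda$.

Otherwise, put

$$x_k=\frac{x(t_k)}{2\varepsilon},\qquad p=\frac{J^{-1}(\check d_0-d_0)}{2\varepsilon\lambda}.$$

By (14), Lemma 1 applies on every step with $\sigma\le\sigma_0$. The time-varying part of $q$ has norm at most $C\mu$. Hence Lemma 1 and (7) give (8), provided $\sigma_0$ is small and $C_1$ is large. Lemma 1 also gives $\|x\|\le C\varepsilon(|x_k|+|p|+\eta)$ on $I_k$. By Lemma 3,

$$\int_0^{t_N}\|x\|dt\le\frac{C\varepsilon}{\lambda}(1+\eta N)\le C\,\frac{\varepsilon+\mu t_N}{\lambda}.\qquad∎$$

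## V. Filter-Based Controller for Attitude Tracking

### A. Control Law

Fix a smooth $\chi:[0,1]\to[0,1]$ that equals one near $0$ and zero near $1$. Given an estimate $\hat R_k$, choose $\xi_k$ with $\exp([\xi_k]_\times)=\hat R_kR_d(t_k)^\top$ and $\|\xi_k\|\le\pi$. On $I_k$, define the commanded attitude

$$R_r=\exp(\chi(s)[\xi_k]_\times)R_dR_p.$$

It moves from $\hat R_k$ to $R_d(t_{k+1})$. Its body rate $\Omega_r$ and the control torque are

$$\begin{aligned}\Omega_r&=\Omega_p+R_p^\top\Omega_d+\lambda\chi'(s)(R_dR_p)^\top\xi_k,\\ \mathcal T&=J\big(\dot\Omega_r-f(\Omega_r)-K(\Omega_m-\Omega_r)\big).\end{aligned} \tag{15}$$

Near each $t_k$ one has $\Omega_r=\Omega_d$, so $\Omega_r$ is $C^1$. Suppose that $\lambda\ge\gamma$ and that finitely many profiles are used. Differentiating (5) and (15) gives, whatever the estimates,

$$\|\theta\|\le C_*\alpha,\qquad\|\Omega_r\|\le C_*\lambda/\alpha,\qquad\|\dot\Omega_r\|\le C_*\lambda^2/\alpha^3. \tag{16}$$

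Take $K=K_*\lambda/\alpha$. Here $K_*\ge1$ depends only on the inertia and the profiles. It is chosen so that $A(\Omega_r)$ has induced norm at most $K/2$ for the norm $\|y\|_J=(y^\top Jy)^{1/2}$.

**Lemma 4.** *Suppose that $\|\Omega(0)\|\le\gamma$, $\|n\|\le\varepsilon$ and $\|d\|\le2\gamma^2$. Under (15), the motion exists for all time and*

$$\|\Omega\|\le C_*\frac\lambda\alpha,\qquad\|\mathcal T\|\le C_*\frac{\lambda^2}{\alpha^3},\qquad\int_{I_k}\|\Omega-\Omega_r\|dt\le\beta:=C\,\frac{\varepsilon+\alpha\gamma}{\lambda}. \tag{17}$$

*With $\vartheta_k=\angle(R(t_k),\hat R_k)$, one has*

$$\begin{aligned}\angle(R,R_d)&\le\vartheta_k+\beta+\|\xi_k\|+\|\theta\|\quad\text{on }I_k,\\ \|\xi_{k+1}\|&\le\vartheta_{k+1}+\vartheta_k+\beta,\\ \int_{I_k}\|\Omega-\Omega_p\|dt&\le\gamma/\lambda+C\|\xi_k\|+\beta.\end{aligned} \tag{18}$$

*Proof.* The rate error $\tilde\Omega=\Omega-\Omega_r$ obeys

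$$\dot{\tilde\Omega}=A(\Omega_r)\tilde\Omega+f(\tilde\Omega)-K\tilde\Omega-Kn+J^{-1}d.$$

Since $\tilde\Omega^\top Jf(\tilde\Omega)=0$, one has $\frac{d}{dt}\|\tilde\Omega\|_J\le-\frac K2\|\tilde\Omega\|_J+C(K\varepsilon+\gamma^2)$ almost everywhere. Therefore

$$\|\tilde\Omega(t)\|\le C\big(\gamma e^{-Kt/2}+\varepsilon+\gamma^2/K\big).$$

Together with (16) and $K\ge\lambda/\alpha\ge\gamma$, this proves existence and (17). By (1), $\angle(R,R_r)\le\vartheta_k+\beta$ on $I_k$. The first two lines of (18) follow from the triangle inequality. The third follows from (15). ∎

### B. Tracking with Bounded Effort

**Theorem 2.** *Let $J$ be generic and known, and let Assumption 1 hold. There are $\delta_0,c,C>0$, depending only on $J$, with the following property. Let $0<\delta\le\delta_0$ and*

$$W\ge C\Big(\frac{\varepsilon}{\delta^2}+\frac\gamma\delta\Big). \tag{19}$$

*For suitable $\alpha$ and $\lambda$, the filter (13) and the control law (15) keep $\|\Omega\|\le W$ and $\|\mathcal T\|\le CW^2/\delta$, and hold accuracy $\delta$ up to time*

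$$H=c\Big(\frac\delta\varepsilon+\frac{\delta^2W}{\mu}\Big).$$

*In particular, $H=\infty$ when the unknown disturbance is constant, that is, when $\mu=0$.*

*Proof.* The six profiles depend only on $J$, and hence so does $C_*$. Choose $\alpha=c_1\delta$, with $c_1\le1$ small enough that $\|\theta\|\le\delta/2$. Choose $\lambda=\alpha W/C_*$, with $C_*$ from (17).

By (19), $\lambda\ge C'(\varepsilon/\delta+\gamma)$, where $C'$ can be made as large as desired. In particular, Lemma 4 applies, gives the stated rate and torque bounds, and yields $\beta\le\delta/10$.

It is now shown by induction that $\vartheta_N\le\delta/10$ whenever $t_N\le H$. Initially $\vartheta_0=0$ and $\xi_0=0$. Suppose that the bound holds for all $k<N$. Then (18) gives $\|\xi_k\|\le3\delta/10$ for $k<N$. The left side of (14) is consequently at most $C\delta+2\gamma/\lambda$. This is at most $\sigma_0$ for small $\delta_0$ and large $C'$. Theorem 1 yields

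$$\vartheta_N\le\min\{2\varepsilon t_N,\ C(\varepsilon+\mu t_N)/\lambda\}.$$

Since $t_N\le H$, either $t_N\le2c\delta/\varepsilon$ or $\mu t_N\le2c\delta^2W$. In both cases $\vartheta_N\le\delta/10$ for small $c$ and large $C'$. This closes the induction.

The first line of (18) now gives $\angle(R,R_d)\le\delta$ on every step that begins by time $H$. ∎

### C. Unknown Inertia and Time-Varying Disturbances

Without a limit on the effort, the drift on successive unit intervals can be made summable.

**Lemma 5.** *Let $\mathcal J$ be a compact set of nonspherical inertias, and let $\Delta>0$. There are common values of $\alpha,\lambda,K$ and finitely many profiles with the following property. For each known $J\in\mathcal J$, the law (15), with one of these profiles and a suitable filter, gives $\angle(R,R_d)\le\Delta$ on $[0,1]$. This holds under Assumption 1, with the condition on $d$ weakened to $\|d\|\le2\gamma^2$.*

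*Proof.* Put $\kappa=\Delta/(4\varepsilon)$. For each $J$, Lemma 2(b) provides a profile satisfying (6) with $\kappa/2$. The matrix $\Phi$ depends continuously on the inertia, and $\max_s\|\Phi(s)x\|\ge\|x\|$. The same profile therefore satisfies (6) with $\kappa$ for nearby inertias. By compactness, finitely many profiles suffice. Use the appropriate one on every step, and let $\lambda$ be an integer.

The filter is incremental, with $\hat R_0=R_d(0)$. At $t_{k+1}$, select a motion on $I_k$ with the applied torque such that $\check R(t_k)=\hat R_k$, $\|\check d\|\le2\gamma^2$ and $\|\check\Omega-\Omega_m\|\le\varepsilon$. Set $\hat R_{k+1}=\check R(t_{k+1})$. A left translate of the true motion is one such choice. Applying (1) to $\check R$ and $R_r$ gives

$$\|\xi_{k+1}\|\le\beta+2\varepsilon/\lambda\le C\gamma/\lambda.$$

Let $o(1)$ denote quantities that tend to zero as $\alpha\to0$ and $\lambda\to\infty$, uniformly in $J$, $k$ and the unknown signals. By (18) and Lemma 1, the difference $x=\check\Omega-\Omega$ satisfies $x(s)=\Phi(s)x(0)+o(1)$. Since $\|x\|\le2\varepsilon$, (6) gives

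$$\Big\|\int_0^1x\,ds\Big\|\le2\kappa\varepsilon+o(1).$$

On $I_k$, both $R_r$ and $RR_r^\top$ vary by $o(1)$, and hence so does $R$. By (1), the body rate of $\check RR^\top$ is $Rx$. The remark after (2) therefore yields

$$\vartheta_{k+1}\le\vartheta_k+\Big\|\int_{I_k}Rx\,dt\Big\|+O(\varepsilon^2/\lambda^2)\le\vartheta_k+\frac{\Delta/2+o(1)}{\lambda}.$$

There are $\lambda$ steps. By (18), $\angle(R,R_d)\le\Delta/2+o(1)$ on $[0,1]$. Take $\alpha$ small and $\lambda$ large. ∎

**Theorem 3.** *Let Assumption 1 hold, and let the unknown inertia belong to a known compact set $\mathcal J$ of positive definite matrices. The following are equivalent:*

1. *For every reference and every $\delta>0$, a single controller holds accuracy $\delta$ for all time and all $J\in\mathcal J$. No time-uniform bound on rate or torque is imposed.*
2. *The set $\mathcal J$ contains no spherical inertia.*

*Proof.* Theorem 4(c) below shows that 1) implies 2). Assume 2). The controller alternates short calibrations with tracking stages of unit length.

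*Calibration.* Suppose that the current rate has norm at most $\Gamma$. For $i=1,2,3$, apply the torque $(M/h)e_i$ for a time $h$ and then its negative for a time $h$. For fixed $M$, the quantity $\Omega-J^{-1}\int\mathcal T$ has derivative $f(\Omega)+J^{-1}d$, and $\|\int\mathcal T\|\le M$. It therefore changes by $O(h)$, uniformly over $\mathcal J$ and the disturbances.

For small $h$, the tracking error thus changes arbitrarily little, and the final rate has norm at most $\Gamma+1$. Moreover, the change of $\Omega_m$ across the $i$th positive pulse is within $2\varepsilon+1$ of $MJ^{-1}e_i$. Choose any $\hat J\in\mathcal J$ that is consistent with these three observations. Taking $M$ large and then $h$ small makes $\|\hat J-J\|$ as small as desired.

*Tracking stage.* Apply Lemma 5 for the inertia $\hat J$, with $\gamma$ replaced by $\hat\gamma=\Gamma+\gamma+1$. Initialize the estimate at the current value of $R_d$. The true motion solves (3) with inertia $\hat J$ and disturbance

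$$\hat d=d+(\hat J-J)\dot\Omega-[(\hat J-J)\Omega]_\times\Omega.$$

Let $\Gamma^+$ be the rate bound (17) for this stage. It does not depend on $M$, $h$ or $\hat J$. As long as $\|\Omega\|\le\Gamma^++1$, equations (15), (16) and (3) bound $\dot\Omega$ by a number that is also independent of them. The calibration can therefore be made accurate enough that $\|\hat d\|\le2\gamma^2+1\le2\hat\gamma^2$ during this time.

The estimate in Lemma 4 then gives $\|\Omega\|\le\Gamma^+$, so the level $\Gamma^++1$ is never reached. Hence Lemma 5 applies throughout the stage. By left invariance, the tracking error exceeds its value at the start of the stage by at most $\Delta$.

*Concatenation.* Start with $\Gamma=\gamma$, and use $\Gamma^+$ as the next value of $\Gamma$. In round $j\ge1$, allow the calibration and the tracking stage to add at most $2^{-j-1}\delta$ each. The total error is at most $\delta$. Each round lasts at least one unit of time, so the rounds cover $[0,\infty)$. ∎

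## VI. Fundamental Limits

**Theorem 4.** *For every inertia $J$ there are $\delta_0,c,C>0$ with the following property. Under Assumption 1, suppose that a controller holds accuracy $\delta\le\delta_0$ along some reference up to a finite time $H$. Let $W_0$ be the peak of $\|\Omega\|$ on $[0,H]$ for a closed-loop motion with $\Omega(0)=0$, $d=0$ and $n=0$.*

*(a) If $\delta\le c\varepsilon/\gamma$ and $H>8\delta/\varepsilon$, then along this motion*

$$W_0\ge c\,\frac{\varepsilon}{\delta^2},\qquad\operatorname{ess\,sup}\|\mathcal T\|\ge c\,\frac{\varepsilon^2}{\delta^5}.$$

*(b) If $\mu>0$, then $H\le8\delta/\varepsilon+C\delta(\delta W_0+\gamma)/\mu$.*

*(c) If $J$ is spherical and $R_d\equiv\mathbf I_3$, then $H\le8\delta/\varepsilon$.*

*Proof.* Write this motion as $R=R_d\exp([\theta]_\times)$ with $\|\theta\|\le\delta$, and put $\nu=\delta W_0+\gamma$. By (2),

$$\|\dot\theta-\Omega\|\le C\nu. \tag{20}$$

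Consider a second motion on an interval $[0,t^*]\subset[0,H]$ with the same torque and the same initial attitude. Suppose that $\|\check d\|\le\mu$, and that $x=\check\Omega-\Omega$ satisfies

$$\|R_dx-y_0\|\le\tfrac14\|y_0\|\quad\text{for a constant }y_0\text{ with }0<\|y_0\|\le\varepsilon/2. \tag{21}$$

With the admissible gyro error $n=-x$, it produces the same gyro record. It is therefore a closed-loop motion, and $\check RR^\top=\exp([\psi]_\times)$ with $\|\psi\|\le2\delta$. By (1) and (2), $\dot\psi=R_dx+O(\delta\|x\|)$. For small $\delta_0$, the component of $\dot\psi$ along $y_0$ is at least $\|y_0\|/2$. Hence

$$t^*\le4\delta/\|y_0\|. \tag{22}$$

(a) Take $\check d=0$ and $x(0)=R_d(0)^\top y_0$ with $\|y_0\|=\varepsilon/2$. Then $\dot x=A(\Omega)x+f(x)$. Put $y=R_d(\mathbf I_3-A(\theta))x$, so that $y(0)=y_0$. By (20) and $\varepsilon\le\gamma$, one has $\|\dot y\|\le C\nu\|y\|$ as long as $\|x\|\le\varepsilon$.

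Gronwall's inequality shows that (21) holds up to $t^*=\min\{H,c_2/\nu\}$, for a constant $c_2>0$. Since $H>8\delta/\varepsilon$, (22) forces $\nu\ge c_2\varepsilon/(8\delta)$. If $\gamma\le c_2\varepsilon/(16\delta)$, it follows that $W_0\ge c_2\varepsilon/(16\delta^2)$ and $\nu\le2\delta W_0$.

For the torque, let $h=8\delta/W_0$, which is less than $H$ for small $\delta_0$. Take an interval $I\subset[0,H]$ of length $h$ that contains a time at which $\|\Omega\|=W_0$. With $a=\operatorname{ess\,sup}\|\dot\Omega\|$, (20) gives

$$8\delta-\tfrac12ah^2\le\Big\|\int_I\Omega\,dt\Big\|\le2\delta+C\nu h\le4\delta.$$

Thus $a\ge W_0^2/(8\delta)$. Since $\|f(\Omega)\|\le CW_0^2$, the peak torque is at least $cW_0^2/\delta$. This proves (a).

(b) Prescribe $x=(\mathbf I_3+A(\theta))R_d^\top y_0$ with $\|y_0\|\le\varepsilon/2$. Then (21) holds on $[0,H]$. The disturbance that produces this motion is

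$$\check d=J\big(\dot x-A(\Omega)x-f(x)\big).$$

By (20), $\|\check d\|\le C_2\nu\|y_0\|$. Choose $\|y_0\|=\min\{\varepsilon/2,\mu/(C_2\nu)\}$ and apply (22) with $t^*=H$.

(c) Here $f=0$. The constant difference $x=y_0$ with $\|y_0\|=\varepsilon/2$ corresponds to $\check d=0$ and satisfies (21). Apply (22) with $t^*=H$. ∎

Part (b) shows that, for $\mu>0$ and small $\delta$, the growth of the rate in Theorem 3 cannot be avoided.

**Corollary 1.** *Let $J$ be generic and known, let Assumption 1 hold, and let $\delta\le c\varepsilon/\gamma$. For every reference, the following hold up to factors depending only on $J$.*

1. *If $\mu=0$, the least peak rate with which accuracy $\delta$ can be held forever is $\varepsilon/\delta^2$, and the least peak torque is $\varepsilon^2/\delta^5$. One controller attains both.*
2. *If $\mu>0$ and $W\ge C\varepsilon/\delta^2$, the longest time for which accuracy $\delta$ can be held with $\|\Omega\|\le W$ is $\delta/\varepsilon+\delta^2W/\mu$.*

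*Proof.* The condition on $\delta$ gives $\delta\le\delta_0$ and $\gamma/\delta\le c\varepsilon/\delta^2$. Thus (19) holds for $W\ge C\varepsilon/\delta^2$, and then $\gamma\le\delta W$. Apply Theorem 2 and Theorem 4(a), (b). ∎

In this setting the rate $\varepsilon/\delta^2$ is a threshold. Below a constant multiple of it, no controller outlasts plain gyro integration by more than a factor of eight. Above a larger multiple, the gyro error alone no longer limits the holding time.

## VII. Summary of Implementation

Algorithm 1 collects the steps of the controller in Theorem 2. It needs no preview of the reference.

**Algorithm 1: Gyro-only filter-based controller**

*Initialization.* Construct the six profiles (7) from $J$. Select $\alpha$ and $\lambda$ as in Theorem 2, $\eta$ as in Theorem 1, and $K$ as in Section V-A.

*For* $k=0,1,2,\dots$:

1. Find a motion consistent with the torque and gyro records, and obtain $\hat R_k$ from (13).
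2. Compute $\xi_k$ from $\exp([\xi_k]_\times)=\hat R_kR_d(t_k)^\top$.
3. Select the scheduled profile and form the probing motion (5).
4. Apply the torque (15) on $I_k$.

For $\mu=0$, step 1 is a feasibility problem in the six unknowns $(\Omega(0),d_0)$. It involves the whole record, and no bound on its memory or computing time is claimed.

## VIII. Conclusion

Given the initial attitude and known bounds on the uncertainties, a nonspherical rigid body can track a bounded reference motion forever, to any accuracy, with an imperfect gyro as its only sensor. A spherical body cannot even hold a fixed attitude to a small accuracy. For a known generic inertia and a constant disturbance, bounded effort suffices, and the optimal orders of rate and torque for small $\delta$ are $\varepsilon/\delta^2$ and $\varepsilon^2/\delta^5$. Under time-varying disturbances, an infinite holding time requires unbounded rates.

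It remains open whether bounded effort suffices under a constant disturbance when the body is axisymmetric or flat, or when the inertia is unknown. It is also open whether the filter (13) can be replaced by a finite-dimensional one.
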